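# The Contrast Threshold for Pre-Planned Gating of Dead-Time–Constrained Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unknown delay merely shifts a periodic optical signal, no gate schedule planned in advance is known to improve on a free-running single-photon detector at low pile-up: Jorgensen and Johnson proved that none can if a dead-time window contains $\rho\le\log2$ expected photons. We determine how far this guarantee extends into strong ambient light. Let $\varepsilon$ be the peak signal-to-background contrast, with at most one expected background photon per time bin, and let $\rho$ be large. We prove that free-running remains exactly optimal among pre-planned schedules if $\varepsilon\le e^{-C\sqrt\rho}$, and that the order $\sqrt\rho$ cannot be reduced. For $e^{-c\sqrt\rho}\le\varepsilon\le\rho^{-5}$, the largest factor by which such a schedule can reduce the asymptotic variance, over all waveforms and timing parameters, is of order $\rho/\log(1/\varepsilon)$. Here $c$ and $C$ are absolute constants. The factor is attained in Gaussian-pulse lidar by a schedule that receives no feedback. It uses the dead time itself as a memory in which the location of the pulse is computed and stored.

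**Key words.** single-photon detection, dead time, gating, optimal experimental design, finite-memory testing

## 1. Introduction

Outdoor single-photon lidar often has to find a faint return in bright ambient light. Each recorded photon blinds the detector for a *dead time*, so a *free-running* detector, which reopens as early as it can, is usually blind when the return arrives. *Gating* could protect the return if its delay were known, but the delay is the quantity being measured. Since feedback is expensive in hardware, one would like to know what a *pre-planned* gate, chosen without seeing any photons, can accomplish.

Jorgensen and Johnson [1, Theorem 4.5] showed that it accomplishes nothing when the delay only translates the signal and the *pile-up* $\rho$, the largest expected count in a dead-time window, is at most $\log 2$. Their example showing that $\log2$ is sharp has one bright bin and one nearly dark bin. Strong ambient light is the opposite situation, with large $\rho$ and a nearly flat intensity. Free-running maximizes the count rate under flat illumination, so one might expect it to remain optimal once the contrast $\varepsilon$ is below some power of $1/\rho$.

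In this paper, we show that this expectation is false and find the correct scale (Section 3). For large $\rho$, bins holding at most one expected background photon, and $\varepsilon\le\rho^{-5}$, the largest variance reduction available to a pre-planned schedule is a factor

$$
\Gamma(\rho,\varepsilon)=1\quad\text{if }\varepsilon\le e^{-C\sqrt\rho},
\qquad
\Gamma(\rho,\varepsilon)\asymp\frac{\rho}{\log(1/\varepsilon)}\quad\text{if }\varepsilon\ge e^{-c\sqrt\rho}.
$$

The gain is thus still of order $\sqrt\rho$ at contrast $e^{-c\sqrt\rho}$, and it disappears entirely when the constant in the exponent is increased. The lower bound holds in the Gaussian lidar model of [1] with a dead time slightly shorter than the period. An unbounded gain also occurs whenever the ratio of dead time to period approaches an irrational number in $(0,1)$ (Section 4).

In more technical terms, a bright background makes the detector fire almost as soon as it is opened, so that its phase persists from cycle to cycle. A suitable gate turns this phase into a register with about $\rho/\log(1/\varepsilon)$ reliable positions. Amplifying a contrast $\varepsilon$ takes about $\log(1/\varepsilon)$ positions, and the two numbers meet when $\log(1/\varepsilon)\asymp\sqrt\rho$. For the converse, we prove that no gate sequence can amplify a relative change of intensity by more than $e^{C\sqrt\rho}$ (Proposition 3.3).

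### 1.1. Related work

The model, the class of schedules, and the reduction of the loss to shift-averaged gating frequencies are those of [1], and the information criterion is justified in [2]. At large pile-up, the general bound of [1, Theorem 4.1] limits the gain only by $e^\rho$. Free-running and shifted gates were analyzed earlier in [3, 4], and Po et al. [5] place the gate using feedback. We are not aware of an earlier optimality guarantee among all pre-planned schedules for nonconstant lidar returns at unbounded pile-up.

Our proofs borrow from computation with small memory. Cover [6] showed that a few states and a clock suffice to test the bias of a coin. The amplifier in Section 4 is Valiant's AND–OR tree [7], whose evaluation in small width is discussed in [8]. Lemma A.1 follows the width-reduction argument of Brody and Verbin [9], refined by Steinberger [10], and its dependence on width resembles Rossman's bound for formulas [11]. We prove the version that we need in full. The detector has no fixed width, so we apply this lemma on a hierarchy of time scales.

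### 1.2. Notation

Time is measured in bins. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\rho_0$ is a sufficiently large absolute constant. We write $L=\log(1/\varepsilon)$. Vector inequalities are componentwise, $\succeq$ is the Loewner order, and $\|\cdot\|_\infty$ is the maximum norm or its induced operator norm.

## 2. Pre-planned gating in shift-symmetric experiments

We recall the setting of [1].

### 2.1. Modeling the detector

The period is $K\ge1$ bins and the dead time is $D\ge1$ bins. Incident events are independent variables $Z_t\sim\mathrm{Ber}(p_t)$, where $p_t=1-e^{-\lambda_t}$ is $K$-periodic. Given planned gates $H_t\in\{0,1\}$, the actual gate, the detection, and the dead-time counter satisfy

$$
G_t=H_t\mathbb 1\{R_t=0\},\qquad Y_t=G_tZ_t,\qquad R_{t+1}=DY_t+(R_t-1)^+,\qquad R_0=0. \tag{2.1}
$$

A *pre-planned schedule* is a law $\mathsf Q$ for $(H_t)$ whose period vectors form a stationary ergodic sequence. It is independent of the photons and does not depend on the delay. Free-running, $\mathsf Q^{\rm fr}$, is the case $H_t\equiv1$.

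We use two results of [1]. First, the fraction of periods in which phase $r$ has $G_t=1$ converges almost surely to a constant $\gamma_r(\mathsf Q;p)$ [1, Lemma B.1]. Second, the free-running frequencies satisfy [1, Corollary 3.2]

$$
A(p)\gamma^{\rm fr}=\mathbf 1,\qquad (A(p)\gamma)_r:=\gamma_r+\sum_{u=1}^Dp_{r-u}\gamma_{r-u}, \tag{2.2}
$$

with indices modulo $K$.

### 2.2. The gain of a schedule

A *shift-symmetric model* assigns to each delay $\tau\in[0,K)$ intensities $\lambda_r(\tau)$ and information matrices $J_r(\tau)\succeq0$. We require $\sum_rJ_r(\tau)\succ0$, $\lambda_r(\tau+1)=\lambda_{r-1}(\tau)$, and $J_r(\tau+1)=J_{r-1}(\tau)$. The information rate is

$$
\mathcal I_\tau(\mathsf Q)=\frac1K\sum_r\gamma_r(\mathsf Q;p(\tau))J_r(\tau).
$$

For a nonzero weight $W\succeq0$, the loss at $\tau$ is $\operatorname{tr}(W\mathcal I_\tau(\mathsf Q)^{-1})$, taken to be $+\infty$ if the information is singular. Let $\mathcal R(\mathsf Q)$ denote either its uniform average or its supremum over $\tau$.

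The main example is unattenuated lidar:

$$
\lambda_r(\tau)=af_r(\tau)+b,\qquad J_r=\frac{\nabla\lambda_r\nabla\lambda_r^\top}{e^{\lambda_r}-1}. \tag{2.3}
$$

Here $f_r(\tau)$ is the mass in bin $r$ of a wrapped Gaussian with center $\tau$ and width $\sigma$, and the gradient is taken in $(a,\tau,b)$. As in [1], losses are evaluated at fixed nominal $a,b$, which the schedule may use.

**Definition 2.1.** The class $\mathcal M(\rho,\varepsilon)$ consists of the shift-symmetric models, with any $K$ and $D$, for which some $b\in(0,1]$ satisfies

$$
b\le\lambda_r(\tau)\le(1+\varepsilon)b\quad\text{for all }r,\tau,\qquad (1+\varepsilon)bD\le\rho .
$$

The *gain* $\Gamma(\rho,\varepsilon)$ is the least $\kappa\ge1$ such that $\mathcal R(\mathsf Q^{\rm fr})\le\kappa\,\mathcal R(\mathsf Q)$ for every such model, every weight, both objectives, and every pre-planned schedule.

## 3. When is free-running optimal in strong ambient light?

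### 3.1. The threshold and the largest gain

**Theorem 3.1.** *There are absolute constants $c,C,\rho_0>0$ such that the following hold for $\rho\ge\rho_0$ and $0<\varepsilon\le\rho^{-5}$.*

1. *If $\varepsilon\le e^{-C\sqrt\rho}$, then $\Gamma(\rho,\varepsilon)=1$.*
2. *In all cases, $\Gamma(\rho,\varepsilon)\le C\bigl(1+\rho/\log(1/\varepsilon)\bigr)$.*
3. *If $\varepsilon\ge e^{-c\sqrt\rho}$, then $\Gamma(\rho,\varepsilon)\ge c\rho/\log(1/\varepsilon)$. This is attained by the range variance in a model of the form (2.3).*

Parts 1 and 2 are proved in Appendix B. Part 3 follows from the example in Section 4. All constants are independent of the number of bins.

### 3.2. How much can the detector remember?

Once the plan is fixed, (2.1) is driven by the independent bits $\xi_t=H_tZ_t\sim\mathrm{Ber}(1-e^{-\mu_t})$, where $\mu_t=H_t\lambda_t$. Call a nonnegative sequence $\mu$ *$\rho$-admissible* if any $D$ consecutive terms sum to at most $\rho$. No periodicity is assumed. Our first estimate bounds the number of counter values that can remain distinct over time.

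**Lemma 3.2.** *Let $\mu$ be $\rho$-admissible. Start $D+1$ copies of the counter from $0,\dots,D$ at a common time, and drive them with the same bits. For integers $n,w\ge1$, the probability that they occupy more than $w$ values after $nD$ bins is at most*

$$
\exp\bigl(\rho-\tfrac12(n-1)e^{-\rho/w}\bigr).
$$

Our second estimate limits what can be computed with this memory. Write $\pi_t(\mu)=\Pr(R_t=0)$.

**Proposition 3.3.** *Let $\rho\ge1$, and let $\mu,\mu'$ be $\rho$-admissible with $e^{-\delta}\mu_s\le\mu'_s\le e^{\delta}\mu_s$ for all $s$. Then, for every $t$,*

$$
|\log\pi_t(\mu')-\log\pi_t(\mu)|\le\delta\,e^{C\sqrt\rho}.
$$

Both proofs are in Appendix A. The exponent $\sqrt\rho$ is optimal, since a bound $e^{o(\sqrt\rho)}$ would extend part 1 of Theorem 3.1 into the range of part 3.

## 4. A schedule that locks onto a faint return

Consider (2.3) with

$$
a=\varepsilon b\sigma,\qquad \varepsilon\le b\sigma\le1,\qquad \sigma\ge C_1,\qquad \rho=(1+\varepsilon)bD\ge\rho_0,\qquad \varepsilon\le\rho^{-5},\qquad D\le K\le\rho D, \tag{4.1}
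$$

where $C_1$ is a large absolute constant. Since $\sigma/K\le2/\rho$, we have $f_r\le1/(\sqrt{2\pi}\sigma)+1/K\le1/\sigma$. The model therefore belongs to $\mathcal M(\rho,\varepsilon)$.

**Theorem 4.1.** *Assume (4.1), and suppose that integers $M,S$ satisfy*

$$
S-\tfrac23\le\frac{MD}{K}\le S-\tfrac13,\qquad C_1L\le S\le\frac{\rho}{C_1L}. \tag{4.2}
$$

*Then there is a pre-planned schedule $\mathsf Q$ such that, at every delay,*

$$
[\mathcal I_\tau(\mathsf Q^{\rm fr})^{-1}]_{\tau\tau}\ \ge\ c\,\gcd(M,S)\,\frac DK\,\operatorname{tr}\bigl(\mathcal I_\tau(\mathsf Q)^{-1}\bigr).
$$

In particular, both the range variance and the trace loss improve by a factor of at least $c\gcd(M,S)D/K$.

The construction divides the period into $M$ slots, so that a dead time spans slightly fewer than $S$ slots. A detection advances the detector by $S$ slots and a miss advances it by one. Its slot number modulo $S$ is thus a stored value that the gate can modify. Algorithm 4.1 summarizes the schedule, and Appendix C gives its instructions and the proof.

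> **Algorithm 4.1.** One epoch of the locking schedule
>
> 1. Close the gate to reset the detector, and draw a uniformly random origin for the slots.
> 2. For $i=1,\dots,\lfloor S/2\rfloor$, run an AND–OR amplifier on the photons of slot $i$. The amplifier parks the stored value at $i$ if that slot contains the pulse.
> 3. Open the middle of every slot, for as long as step 2 took. A parked detector now keeps recovering just ahead of its own slot.

The gates do not depend on any outcome. The branching in step 2 is carried out by the dead-time counter.

To obtain part 3 of Theorem 3.1, suppose $L\le\sqrt\rho/(2C_1)$. Take $M=S=\lfloor\rho/(C_1L)\rfloor$, $K=Sh$, and $D=(S-\frac12)h$ for a large even integer $h$. Set $b=\rho/((1+\varepsilon)D)$ and $\sigma=1/b$. Then (4.1) and (4.2) hold, and the gain is at least $cS$.

An unbounded gain does not require the dead time to be close to the period.

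**Corollary 4.2.** *Fix an irrational $x\in(0,1)$. Along any sequence of models satisfying (4.1) with $\rho\to\infty$, $D/K\to x$, and $L\le\sqrt\rho/(2C_1)$, pre-planned gating reduces the range variance by a factor tending to infinity.*

*Proof.* Fix an integer $g\ge1$. By irrationality, there is an $m_0$ such that, whenever $D/K$ is close enough to $x$, any $m_0$ consecutive multiples of $D/K$ meet every arc of length $1/(3g)$ modulo 1. Among the $m_0$ integers starting at $\lceil C_1LK/(gD)\rceil$, choose $m$ such that $s=\lceil mD/K\rceil$ satisfies $s-mD/K\in[\frac1{3g},\frac2{3g}]$.

Put $M=gm$ and $S=gs$. Eventually $C_1L\le S\le2C_1L\le\rho/(C_1L)$, so Theorem 4.1 gives a gain of at least $cgx/2$. Since $g$ is arbitrary, the claim follows. ∎

## 5. Discussion

The guarantee of [1] for free-running extends to arbitrarily large pile-up, provided the contrast is small enough. Uniformly over timing parameters, the required contrast is $e^{-\Theta(\sqrt\rho)}$, and no power of $1/\rho$ suffices. The obstruction is that a schedule without feedback can still act on stored information, because the detector does the storing.

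The locking schedule marks a limit of the theory and is not a proposal for hardware. Its epochs last a power of $1/\varepsilon$ periods, and we have not optimized its constants. We have not determined the constant in the exponent of the threshold, nor the gain at contrasts above $\rho^{-5}$. The upper bounds hold for all timing parameters, but our examples do not cover a dead time equal to a simple fraction of the period, such as one half.

## Appendix A. Proofs of the memory bounds

### A.1. Proof of Lemma 3.2

Let $N_k$ be the number of occupied values after $kD$ bins. After the first $D$ bins, a counter is zero unless that copy made a detection, in which case the time of detection determines it. Hence $N_1\le1+\sum\xi_t$, summed over these bins, and $\mathbb E2^{N_1}\le2e^\rho$.

Suppose that the values $r_1<\dots<r_{w+1}$ are occupied at time $t$. The $w$ intervals $[t+r_i,t+r_{i+1})$ are disjoint subsets of $[t,t+D)$, so one of them has $\mu$-mass at most $\rho/w$. With probability at least $e^{-\rho/w}$, all its bits vanish. Copies $i$ and $i+1$ are then both zero at time $t+r_{i+1}$, and they agree from then on. Therefore

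$$
\mathbb E\bigl[2^{N_{k+1}}\mathbb 1\{N_{k+1}>w\}\bigr]\le\bigl(1-\tfrac12e^{-\rho/w}\bigr)\,\mathbb E\bigl[2^{N_k}\mathbb 1\{N_k>w\}\bigr].
$$

Iterating proves the lemma. ∎

### A.2. Markov chains of bounded width

A finite Markov chain $X_0,\dots,X_n$ with kernels $P_i$ has *width $w$* if $X_0$ is deterministic and each of $X_1,\dots,X_{n-1}$ takes at most $w$ values. The final state is unrestricted.

**Lemma A.1.** *Let the chain have width $w$, and let $m\ge2$ be an integer. Suppose that $\sum_yP_i(x,y)\delta_i(x,y)=0$ for all $i,x$, and put $e_i=\max_x\sum_yP_i(x,y)|\delta_i(x,y)|^m$. If $|v|\le1$, then*

$$
\Bigl|\mathbb E\Bigl[v(X_n)\sum_i\delta_i(X_{i-1},X_i)\Bigr]\Bigr|\le(26m)^{w-1}\Bigl(\sum_ie_i\Bigr)^{1/m}.
$$

*Proof.* Abbreviate $\delta_i=\delta_i(X_{i-1},X_i)$ and set $q_i=\max_x(1-\max_yP_i(x,y))$.

*Step 1: a moment bound.* We claim that for an interval $I$ of steps, from any starting state,

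$$
\mathbb E\Bigl|\sum_{i\in I}\delta_i\Bigr|^m\le3(3q_I+m)^{m-1}\sum_{i\in I}e_i,\qquad q_I:=\sum_{i\in I}q_i. \tag{A.1}
$$

Steps with $q_i=0$ have $\delta_i=0$ and can be omitted from the sums. Fix a most likely successor of each state, and say that a step *deviates* if it goes elsewhere. Generate the steps from independent uniform variables $U_i$ so that deviation implies $U_i\le q_i$. With $\omega_i=2q_i+\mathbb 1\{\text{step }i\text{ deviates}\}$, Hölder's inequality gives

$$
\Bigl|\sum_i\delta_i\Bigr|^m\le\Bigl(\sum_j\omega_j\Bigr)^{m-1}\sum_i|\delta_i|^m\omega_i^{1-m}.
$$

Condition on $(U_j)_{j\ne i}$, which determines $X_{i-1}$. Outcomes with $\omega_i\ge1$ contribute at most $e_i$ to the mean of $|\delta_i|^m\omega_i^{1-m}$. The only other possible outcome is the most likely successor when $q_i<1/2$. There, centering and Hölder's inequality give $|\delta_i|\le2q_i^{1-1/m}e_i^{1/m}$, so it contributes at most $2e_i$.

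Moreover, $\sum_j\omega_j\le2q_I+1+N$, where $N=\#\{j\in I\setminus\{i\}:U_j\le q_j\}$ is fixed by the conditioning. When $N^k$ is expanded, each successive index is either new or a repeat, so $\mathbb EN^k\le\prod_{j<k}(q_I+j)$. Hence $2q_I+1+N$ has $L^{m-1}$ norm at most $3q_I+m$, which proves (A.1).

*Step 2: reducing the width.* We use induction on $w$. If $w=1$, only $\delta_n$ can be nonzero, and the lemma is immediate.

For $w\ge2$, pad the state sets at times $0,\dots,n-1$ to size exactly $w$. The added states have deterministic transitions and $\delta_i=0$. Write $X_i=F_i(X_{i-1})$, where all the values $F_i(x)\sim P_i(x,\cdot)$ are independent. Let $i<n$. Given the other values of $F_i$, at most one value of $F_i(x)$ makes $F_i$ injective. Thus $F_i$ is noninjective with probability at least $q_i$.

Declare each step *free* or *frozen* by an independent fair coin. The expectation to be bounded equals $2\,\mathbb E[v(X_n)\sum_{i\text{ free}}\delta_i]$. A frozen step $i<n$ with noninjective $F_i$ is a *cut*. Cuts occur independently, with probabilities at least $q_i/2$.

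Condition on the coins and on the frozen maps. Observed at time $0$, after each cut, and at time $n$, the process is a Markov chain of width $w-1$. To each of its steps $I$ assign the centered function

$$
\delta'_I(x,y)=\mathbb E\Bigl[\sum_{i\in I\text{ free}}\delta_i\Bigm|I\text{ starts at }x\text{ and ends at }y\Bigr].
$$

By the Markov property, using these functions leaves the expectation unchanged. By Jensen's inequality and (A.1), their moments satisfy $e'_I\le3(3q_I+m)^{m-1}\sum_{i\in I\text{ free}}e_i$.

Given that $i$ is free, its interval satisfies $q_I\le2+q^-+q^+$. Here $q^\pm$ is the sum of $q_j$ over the run of non-cut steps $j<n$ adjacent to $i$ on the given side. Independence gives $\Pr(q^\pm>s)\le e^{-s/2}$, so $\|q^\pm\|_{L^{m-1}}\le2(m-1)$ and $\|3q_I+m\|_{L^{m-1}}\le13m$. Consequently $\mathbb E\sum_Ie'_I\le(13m)^m\sum_ie_i$. The induction hypothesis and Jensen's inequality now give the bound

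$$
2\,(26m)^{w-2}\cdot13m\Bigl(\sum_ie_i\Bigr)^{1/m}. \qquad ∎
$$

**Lemma A.2.** *Let $V_i=v_i(X_i)$ be a $[0,1]$-valued martingale along a chain of width $w$ with at most $n$ steps. Put $\mathcal V=2(26m)^{w-1}n^{1/m}$ for an integer $m\ge2$. For $0<\eta\le1/2$,*

$$
\sum_i\mathbb E|V_i-V_{i-1}|\le8\lceil\log_2(1/\eta)\rceil\,\mathcal V\,(V_0+\eta).
$$

*Proof.* Write $\Delta_i=V_i-V_{i-1}$. Apply Lemma A.1 with $\delta_i$ equal to $\operatorname{sgn}\Delta_i$ minus its conditional mean, and with $v(X_n)$ equal to the final value of $V$. This gives $\sum_i\mathbb E|\Delta_i|\le\mathcal V$.

For $u>0$, change measure by the density process $(V_i+u)/(V_0+u)$. The chain remains Markov with width $w$, and $V_i/(V_i+u)$ becomes a $[0,1]$-valued martingale. Applied to it, the preceding bound reads

$$
\frac{u}{V_0+u}\sum_i\mathbb E\frac{|\Delta_i|}{V_{i-1}+u}\le\mathcal V.
$$

It follows that

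$$
\sum_i\mathbb E\bigl[|\Delta_i|\mathbb 1\{V_{i-1}\le u\}\bigr]\le2\mathcal V(V_0+u). \tag{A.2}
$$

Restart the chain at the first time $T$ with $V_T>u/2$ and apply (A.2) there. By optional stopping,

$$
\sum_i\mathbb E\bigl[|\Delta_i|\mathbb 1\{u/2<V_{i-1}\le u\}\bigr]\le6\mathcal V\,\mathbb E[V_T;\,T<\infty]\le6\mathcal VV_0.
$$

Sum this over $u=2^{-k}$ for $0\le k<\lceil\log_2(1/\eta)\rceil$, and use (A.2) with $u=\eta$ for the remaining terms. ∎

### A.3. Proof of Proposition 3.3

By enlarging $\rho$ and $C$, we may assume $\rho\ge\rho_0$. The geometric interpolation between $\mu$ and $\mu'$ is $\rho$-admissible by the arithmetic–geometric mean inequality. It therefore suffices to show that $|\dot\pi_t|\le e^{C\sqrt\rho}\pi_t$ whenever $|\dot\mu_s|\le\mu_s$ for all $s$. Dots denote derivatives along the path.

Choose $k$ with $\sqrt\rho\le2^k<2\sqrt\rho$. For $0\le j\le k$, set

$$
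w_j=2^{k-j},\qquad n_j=1+\lceil22\rho e^{\rho/w_j}\rceil,\qquad\eta=e^{-10\rho}.
$$

By Lemma 3.2, the random map induced on counter values by $n_jD$ consecutive bins has image size at most $w_j$, except with probability $\eta$.

We construct $B_j$ and $\eta_j\ge\eta$ such that the kernel $P$ of every interval of at most $n_jD$ bins satisfies

$$
|\dot P(x,E)|\le B_j\bigl(P(x,E)+\eta_j\bigr)\quad\text{for all states }x\text{ and sets }E. \tag{A.3}
$$

Integrating over level sets, (A.3) implies

$$
|\dot P\phi|\le B_j(P|\phi|+2\eta_j)\quad\text{whenever }|\phi|\le1. \tag{A.4}
$$

*The first scale.* Let $N$ be the number of bits equal to 1 in the interval. Since $\mu/(e^\mu-1)\le1$, the derivative of the log-likelihood of the bits is at most $N+\rho n_0$ in absolute value. Also $\mathbb Ee^N\le e^{2\rho n_0}$, so $\mathbb E(N-2\rho n_0-10\rho)^+\le\eta$. Thus (A.3) holds with $B_0=3\rho n_0+10\rho$ and $\eta_0=\eta$.

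*From $j$ to $j+1$.* Split an interval of at most $n_{j+1}D$ bins into $n\le n_{j+1}$ blocks of $n_jD$ bins, allowing only the first to be shorter. The derivative is the sum of the contributions of the odd blocks and of the even blocks. Fix one parity, and condition on the bits in all the other blocks.

Observe the counter at the start of each unconditioned block and at the end of the interval. This gives a Markov chain with a deterministic start. Each step is one random block, possibly followed by a deterministic map, so its kernel satisfies (A.3) and (A.4). Each intermediate state is the output of a full conditioned block. The chain therefore has width $w_j$, except on a set of conditionings of probability at most $n\eta$.

Let $V_i=v_i(X_i)$ be the conditional probability of ending in $E$. The rows of $\dot P_i$ sum to zero, so (A.4) bounds the conditional derivative by

$$
\Bigl|\sum_i\mathbb E\sum_y\dot P_i(X_{i-1},y)\bigl(v_i(y)-V_{i-1}\bigr)\Bigr|\le B_j\Bigl(\sum_i\mathbb E|V_i-V_{i-1}|+2n\eta_j\Bigr).
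$$

When the width is $w_j$, apply Lemma A.2 with $m=4^{j+1}$, and call its constant $\mathcal V_j=2(26m)^{w_j-1}n_{j+1}^{1/m}$. Otherwise bound the sum by $n$. After averaging over the conditioning, each parity contributes at most

$$
B_j\bigl[128\rho\,\mathcal V_j(P(x,E)+\eta)+n^2\eta+2n\eta_j\bigr].
$$

We can thus take $B_{j+1}=256\rho\,\mathcal V_jB_j$ and $\eta_{j+1}=4n_{j+1}^2\eta_j$.

*Summing over scales.* We have $w_j\le2^{1-j}\sqrt\rho$ and $\log n_j\le\rho/w_j+\log(24\rho)$, where $\rho/w_j\le2^j\sqrt\rho$. Hence

$$
\log\mathcal V_j\le C(j+1)2^{-j}\sqrt\rho+C\log\rho.
$$

Since $k=O(\log\rho)$, it follows that $B_k\le e^{C\sqrt\rho}$. Since $\sum_j\rho/w_j\le2\rho$, we also have $\eta_k\le\eta\,e^{4\rho+O(\log^2\rho)}\le e^{-5\rho}$.

Finally, split $[0,t)$ into blocks of $n_kD$ bins, again allowing the first to be shorter. The last block contributes at most $B_k(\pi_t+\eta_k)$ to $|\dot\pi_t|$. Because $w_k=1$, each full block merges all copies with probability at least $1-\eta$. If a block is followed by $l\ge1$ full blocks, the probability of $R_t=0$ therefore varies by at most $\eta^l$ with that block's final state. By (A.4), such a block contributes at most $2B_k\eta^l$.

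The detector is available after $D$ zero bits, so $\pi_t\ge e^{-\rho}$. Altogether,

$$
|\dot\pi_t|\le B_k(\pi_t+\eta_k+4\eta)\le2B_k\pi_t. \qquad ∎
$$

## Appendix B. Proofs of the upper bounds on the gain

Fix a model in $\mathcal M(\rho,\varepsilon)$ with $\rho\ge\rho_0$ and $\varepsilon\le\rho^{-5}$, and fix an offset $\omega\in[0,1)$. Write $p=p(\omega)$ and $A=A(p)$. Let $\gamma^{(j)}$ be the frequencies of a schedule $\mathsf Q$ at delay $\omega+j$. Define

$$
\bar\gamma_r=\frac1K\sum_{j=0}^{K-1}\gamma^{(j)}_{r+j},\qquad p^\circ=1-e^{-b},\qquad\gamma^\circ=\frac1{1+Dp^\circ}\ge\frac1{1+\rho}.
$$

### B.1. Two reductions

The first lemma is the convexity argument of [1, Appendix B.3].

**Lemma B.1.** *If $\bar\gamma\le\kappa\gamma^{\rm fr}$ at every offset, then $\mathcal R(\mathsf Q^{\rm fr})\le\kappa\mathcal R(\mathsf Q)$.*

*Proof.* By shift symmetry,

$$
\frac1K\sum_j\mathcal I_{\omega+j}(\mathsf Q)=\frac1K\sum_r\bar\gamma_rJ_r(\omega)\preceq\kappa\,\mathcal I_\omega(\mathsf Q^{\rm fr}).
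$$

The free-running information is the same at all $K$ shifts. The map $X\mapsto\operatorname{tr}(WX^{-1})$ is convex and decreasing. So the mean loss of $\mathsf Q$ over the shifts is at least $1/\kappa$ times the free-running loss. Now integrate, or take the supremum, over $\omega$. ∎

**Lemma B.2.** *The matrix $A$ is invertible. If $\|y\|_\infty\le\rho^{-5}$, then every entry of $A^{-1}(\mathbf1+y)$ lies in $[\gamma^\circ/2,\,3\gamma^\circ/2]$. In particular, this holds for $\gamma^{\rm fr}$.*

*Proof.* The circulant matrix $A^\circ=A(p^\circ\mathbf1)$ has symbol $1+\chi(z)$, where $\chi(z)=p^\circ\sum_{u=1}^Dz^u$. Let $|z|=1$, $x=|1-z|$, and $q=1-p^\circ\ge1/e$.

If $x\le1/D$, then $\operatorname{Re}\chi(z)\ge0$. Otherwise, we use the identities

$$
(1-z)(1+\chi)=1-qz-p^\circ z^{D+1},\qquad|1-qz|^2=(p^\circ)^2+qx^2.
$$

They give $|1+\chi|\ge qx/(2p^\circ+x)\ge q/(1+2\rho)$. In both cases $|1+\chi|^{-1}\le9\rho$.

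Let $\beta_t$ be the Fourier coefficients of $\chi/(1+\chi)$, whose derivative is $\chi'/(1+\chi)^2$. Parseval's identity gives

$$
\sum_t\beta_t^2\le(9\rho)^2(p^\circ)^2D,\qquad\sum_tt^2\beta_t^2\le(9\rho)^4(p^\circ)^2D^3.
$$

Cauchy–Schwarz with weights $1+t^2/D^2$ yields $\sum_t|\beta_t|\le C\rho^2p^\circ D\le C\rho^3$. Hence $\|(A^\circ)^{-1}\|_\infty\le C\rho^3$.

Since $\|A-A^\circ\|_\infty\le\varepsilon bD\le\rho^{-4}$, the matrix $A$ is invertible. The vector $v=A^{-1}(\mathbf1+y)$ satisfies $v-\gamma^\circ\mathbf1=(A^\circ)^{-1}(y-(A-A^\circ)v)$. Therefore

$$
\|v-\gamma^\circ\mathbf1\|_\infty\le C\rho^{-2}+C\rho^{-1}\|v\|_\infty,
$$

which proves the claim for large $\rho$. ∎

### B.2. Proof of Theorem 3.1, part 1

For $t\ge D$, (2.1) gives

$$
(1-H_t)\mathbb 1\{R_t=0\}=1-G_t-\sum_{u=1}^DY_{t-u}.
$$

Take expectations and average over periods. The $r$th entry of $z^{(j)}:=\mathbf1-A(p(\omega+j))\gamma^{(j)}$ is then the limiting average, over $t\equiv r\pmod K$, of

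$$
\mathbb E_{\mathsf Q}\bigl[(1-H_t)\,\pi_t(H\lambda(\omega+j))\bigr].
$$

Let $z^\circ\ge0$ be the corresponding vector for the constant intensity $b$, and let $\zeta$ be the mean of its entries.

Apply Proposition 3.3 to each realization of $H$. With $\delta=\varepsilon e^{C\sqrt\rho}$, it gives $e^{-\delta}z^\circ\le z^{(j)}\le e^\delta z^\circ$ for every $j$. By (2.2),

$$
[A(\gamma^{\rm fr}-\bar\gamma)]_r=\frac1K\sum_jz^{(j)}_{r+j}\in[e^{-\delta}\zeta,\,e^\delta\zeta].
$$

If the constant in part 1 is large enough, then $e^\delta-1\le\rho^{-5}$. Thus $A(\gamma^{\rm fr}-\bar\gamma)=\zeta(\mathbf1+y)$ with $\|y\|_\infty\le\rho^{-5}$. Lemma B.2 gives $\bar\gamma\le\gamma^{\rm fr}$, and Lemma B.1 completes the proof. ∎

### B.3. Proof of Theorem 3.1, part 2

Set $w=\lceil5\rho/L\rceil$ and $n=1+\lceil4\rho\varepsilon^{-1/5}\rceil$. Couple all the shifts by writing $Z_t=\max(Z_t^\circ,Z'_t)$. The background bits $Z_t^\circ\sim\mathrm{Ber}(p^\circ)$ are common to all shifts, and the independent signal bits satisfy $\Pr(Z'_t=1)\le\varepsilon b$.

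Fix the plan and a window $[s,s+D)$ with $s\ge nD$. Start copies from all counter values at time $s-nD$, driven by the background alone. Since $e^{\rho/w}\le\varepsilon^{-1/5}$, Lemma 3.2 shows that they occupy at most $w$ values at time $s$, except with probability $e^{-\rho}$. For $t$ in the window, let $U_t$ indicate that this event holds and some copy is active at $t$.

Each copy detects at most once in the window, so $\sum_tU_tZ_t^\circ\le w$. Since $U_t$ is independent of $Z_t^\circ$, the mean of $\mathbb EU_t$ over the window is at most

$$
\min\{1,\,w/(Dp^\circ)\}\le(w+1)\gamma^\circ.
$$

At any shift, the true detector follows one of the copies unless a signal bit equals 1 in $[s-nD,s+D)$. This has probability at most $(n+1)\varepsilon\rho\le7\rho^{-2}$. Hence, at every shift,

$$
\mathbb EG_t\le\mathbb EU_t+e^{-\rho}+7\rho^{-2}\le\mathbb EU_t+\gamma^\circ.
$$

The right side does not depend on the shift. Use the shift $j=t-r\bmod K$ at time $t$, and average over consecutive windows and over the plan. This yields

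$$
\bar\gamma_r\le(w+2)\gamma^\circ\le2(w+2)\gamma_r^{\rm fr},
$$

where the last step uses Lemma B.2. Lemma B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

Put $h=K/M$, which need not be an integer, and $\ell=bh$. Conditions (4.1) and (4.2) give

$$
C_1L/2\le\ell\le\rho,\qquad S\le M\le\rho^2,\qquad\lambda_r\le2b\le1/4.
$$

In particular, $h\ge\ell\ge48$.

### C.1. The detector as a register

Relative to a chosen origin, *slot $n$* consists of the bins in $[nh,nh+h/4)$. Its *middle* consists of those in $[nh+h/12,nh+h/6)$. The gate is closed between slots. Slots $n$ and $n+M$ cover the same phases.

After a detection at a bin $t$ of slot $n$, the detector recovers at $t+D+1$. By (4.2),

$$
(n+S-1)h+h/4<t+D+1\le(n+S)h.
$$

The next slot that it can use is therefore $n+S$, and it is available from the start of that slot. If it makes no detection in slot $n$, its next slot is $n+1$. We call the next slot modulo $S$ the *position* of the detector.

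Each slot is run in one of three modes.

- A *closed* slot is shut throughout.
- A *hold* slot is open exactly on its middle.
- A *test* slot opens each of its bins independently with a probability $\alpha$ specified below.

A hold slot has no incident photon in its middle with probability at most $e^{1-\ell/12}$. We first analyze an *ideal* detector for which this never happens.

A *sweep* is a run of $MS$ slots beginning at a multiple of $MS$, and it lasts $S$ periods. Suppose that all its slots hold except slot $i$, where $0\le i<S$. If that slot is closed, position $i$ advances to $i+1$ modulo $S$ and all other positions stay fixed. If it is a test slot, the same advance occurs exactly when the test detects nothing.

Identify *cell* $x\in\{1,\dots,S-1\}$ with position $o+x$, where the offset $o$ is tracked by the plan. Advancing positions $o+S-1,\dots,o+1$ in this order, and then increasing $o$ by one, preserves every cell. Call this a *rotation*. We obtain three instructions, each of which takes at most $S^2$ sweeps and affects only cell $x$.

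- $\mathrm{right}(x)$, for $x\le S-2$, moves cell $x$ to $x+1$. It advances position $o+x$.
- $\mathrm{left}(x)$, for $x\ge2$, moves cell $x$ to $x-1$. It is a rotation that omits position $o+x$.
- $\mathrm{test}(x,i)$, for $x\le S-2$, moves cell $x$ to $x+1$ exactly when a test of slot $i$ detects nothing. It rotates until $o+x\equiv i\pmod S$, and then runs a test sweep.

### C.2. Testing a slot

The *core* of the pulse is the set of phases $r$ whose midpoints lie within cyclic distance $2\sigma$ of $\tau$. It carries at least $0.9a$ of the signal, and its diameter is at most $4/b\le h/12$. Thus, if a core phase lies in the middle of slot $i$, that slot receives at least $0.9a$. Every other slot modulo $M$ then receives at most $0.1a$.

A test detects nothing with probability $\exp(-\sum_r\varphi_\alpha(\lambda_r))$, where the sum is over the slot and

$$
\varphi_\alpha(\lambda)=-\log\bigl(1-\alpha(1-e^{-\lambda})\bigr).
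$$

On $[0,1/4]$ we have $\alpha e^{-1/4}\le\varphi_\alpha'\le\alpha$. Let $s_*=(\sqrt5-1)/2$. For a slot with $\nu$ bins, choose $\alpha\in(0,1)$ by continuity so that

$$
\nu\varphi_\alpha(b)+\alpha a/3=\log(1/s_*).
$$

Since $\varphi_\alpha(b)\le\alpha b$ and $\nu b+a/3\le\ell/4+2$, we have $\alpha\ge1/\ell$.

The probability of no detection is at most $s_*e^{-\alpha a/5}$ in the slot containing the core. In any other slot it is at least $s_*e^{\alpha a/5}$. As $\alpha a\ge\varepsilon^2/\rho$, both bounds differ from $s_*$ by at least $\varepsilon^3$.

### C.3. Amplification and search

A *tester* on the cells $[x,y]$ is a fixed instruction sequence that takes cell $x$ to either $x$ or $y$, and that moves no cell outside $[x,y]$. The instruction $\mathrm{test}(x,i)$ is a tester on $[x,x+1]$. Given a tester $T$ on $[x,y]$ that ends at $y$ with probability $s$, we can build two more.

- On $[x-1,y]$, run $\mathrm{right}(x-1)$; $T$; $\mathrm{left}(x)$; $\mathrm{left}(y),\dots,\mathrm{left}(x+1)$; $T$; $\mathrm{left}(x)$. This ends on the right with probability $s^2$.
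- On $[x,y+1]$, run $T$; $\mathrm{right}(y)$; $T$; $\mathrm{right}(y)$. This ends on the right with probability $1-(1-s)^2$.

Applying these constructions in turn replaces $s$ by $\psi(s)=2s^2-s^4$, which satisfies

$$
\psi(s)-s=s(1-s)(s-s_*)(s+1+s_*).
$$

On $[1/8,7/8]$, the map $\psi$ multiplies $s-s_*$ by at least $1.1$. Outside this interval, it at least halves the distance to the nearer endpoint of $[0,1]$.

Hence $d=O(L)$ iterations give a tester on $2d+2$ cells with $O(4^d)$ instructions. With probability at least $1-\varepsilon$, it ends on the left if slot $i$ contains the core, and on the right if another slot does.

Let $N=\lfloor S/2\rfloor$. For large $C_1$ we have $N+2d+1\le S-1$. The *search* starts in cell 1. For $i=1,\dots,N$, it runs the tester for slot $i$ on $[i,i+2d+1]$, and then moves the right endpoint to $i+1$ by left instructions. Later stages do not touch cell $i$. The search ends by rotating until $o\equiv0$.

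If the core lies in a slot $i\in\{1,\dots,N\}$, the ideal detector finishes in position $i$ with probability at least $1-N\varepsilon$. The search takes a deterministic number $n\le\varepsilon^{-C_2}$ of sweeps, where $C_2$ is absolute and independent of $C_1$.

### C.4. The schedule and its gating frequencies

Draw $\theta$ uniformly from $\{0,\dots,K-1\}$. An *epoch* consists of the following, in order:

1. $K+\theta$ closed bins;
2. the search, with its slot origin at the end of those bins;
3. $n$ sweeps of hold slots;
4. $K-\theta$ closed bins.

The initial closure makes the detector available in position 0, which is cell 1 for $o=-1$. An epoch lasts $2nS+2$ periods. Concatenate independent epochs and shift the sequence by a uniformly random number of periods within one epoch. The resulting law $\mathsf Q$ is stationary and ergodic, and it does not depend on $\tau$.

An epoch has $2nMS\le\varepsilon^{-C_2-1}$ slots. Since $\ell\ge C_1L/2$, for large $C_1$ the probability that any hold slot lacks a photon is at most $1/4$. Until such a failure, the real and ideal detectors agree.

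Fix $\tau$ and a core phase $r$. Its location relative to the slot origin is uniform. With probability $N\lfloor1/b\rfloor/K$, it is among the first $\lfloor1/b\rfloor$ bins of the middle of some slot $i\in\{1,\dots,N\}$. Condition on such a location.

Each of the last $n$ sweeps contains $\gcd(M,S)$ slots congruent to $i$ modulo both $M$ and $S$. The detector enters any given one of them available with probability at least $1-N\varepsilon-1/4\ge1/2$. Independently of this, the fewer than $1/b$ open bins preceding phase $r$ in that slot are empty with probability at least $e^{-2}$. Therefore, for every core phase,

$$
\gamma_r(\mathsf Q)\ge\frac{N\lfloor1/b\rfloor}{K}\cdot\frac{n\gcd(M,S)}{2nS+2}\cdot\frac1{2e^2}\ge\frac{c\gcd(M,S)}{Kb}. \tag{C.1}
$$

### C.5. From frequencies to variance

Write $\nabla\lambda_r=\Sigma u_r$, where

$$
\Sigma=\operatorname{diag}(1/\sigma,\ a/\sigma^2,\ 1),\qquad u_r=(\sigma f_r,\ \sigma^2\partial_\tau f_r,\ 1)^\top.
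$$

Let $\phi$ be the standard normal density. As $\sigma$ and $K/\sigma$ tend to infinity, Riemann sums give, uniformly in $\tau$,

$$
\frac1\sigma\sum_{r\in\text{core}}u_ru_r^\top\longrightarrow\int_{-2}^2u(x)u(x)^\top dx,\qquad u(x)=(\phi(x),\ x\phi(x),\ 1)^\top.
$$

The limit is positive definite because the three functions are linearly independent. Also $1/(3b)\le1/(e^{\lambda_r}-1)\le1/b$. For large $C_1$ and $\rho_0$, (C.1) thus gives

$$
\mathcal I_\tau(\mathsf Q)\succeq\frac{c\gcd(M,S)\,\sigma}{(Kb)^2}\,\Sigma^2.
$$

Since $a\le1\le\sigma$, it follows that

$$
\operatorname{tr}\bigl(\mathcal I_\tau(\mathsf Q)^{-1}\bigr)\le\frac{C(Kb)^2\sigma^3}{\gcd(M,S)\,a^2}. \tag{C.2}
$$

For free-running, Lemma B.2 and $p^\circ\ge b/2$ give $\gamma_r^{\rm fr}\le3/(bD)$. By Cauchy–Schwarz in each bin, $\sum_r(\partial_\tau f_r)^2$ is at most the integral of the squared derivative of the wrapped density, which is at most $C/\sigma^3$. Hence

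$$
[\mathcal I_\tau(\mathsf Q^{\rm fr})^{-1}]_{\tau\tau}\ge\frac1{[\mathcal I_\tau(\mathsf Q^{\rm fr})]_{\tau\tau}}\ge\frac{c\,(bD)(Kb)\,\sigma^3}{a^2}.
$$

Dividing by (C.2) proves the theorem. ∎

## References

[1] F. J. N. Jorgensen and S. G. Johnson, *Optimal gating for dead-time–constrained single-photon detectors*, arXiv:2610.17421, 2026.

[2] F. J. N. Jorgensen and S. G. Johnson, *Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar*, arXiv:2605.23210, 2026.

[3] J. Rapp, Y. Ma, R. M. A. Dawson, and V. K. Goyal, *Dead time compensation for high-flux ranging*, IEEE Trans. Signal Process., 67 (2019).

[4] A. Gupta, A. Ingle, and M. Gupta, *Asynchronous single-photon 3D imaging*, in Proc. ICCV, 2019.

[5] R. Po, A. Pediredla, and I. Gkioulekas, *Adaptive gating for single-photon 3D imaging*, in Proc. CVPR, 2022.

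[6] T. M. Cover, *Hypothesis testing with finite statistics*, Ann. Math. Statist., 40 (1969).

[7] L. G. Valiant, *Short monotone formulae for the majority function*, J. Algorithms, 5 (1984).

[8] M. Braverman, S. Garg, and O. Zamir, *Tight space complexity of the coin problem*, ECCC Report TR21-083, 2021.

[9] J. Brody and E. Verbin, *The coin problem and pseudorandomness for branching programs*, in Proc. FOCS, 2010.

[10] J. Steinberger, *The distinguishability of product distributions by read-once branching programs*, in Proc. IEEE Conference on Computational Complexity, 2013.

[11] B. Rossman, *The average sensitivity of bounded-depth formulas*, Comput. Complexity, 27 (2018).
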